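# A Short Proof of the Synergy Gap Bound for Warped Quadratic Potentials on the $n$-Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid feedback can globally stabilize two antipodal points of $\mathbb S^n$ once a centrally synergistic family of potential functions is available, together with a lower bound on its synergy gap. Tong and Cheng obtained both by angular warping of a positive semidefinite quadratic form whose kernel is the line through the two points. Their theorem assumes that the warping is nonsingular and creates no new zeros, and that its angle is positive definite, smaller than $\pi/4$, and bounded away from zero at the undesired critical points. In this work, we give a short proof under the same assumptions. Each undesired critical point lies in a subspace on which the potential depends on one coordinate only. This gives a single identity for the decrease under switching, which replaces the three computations of the original proof. The constants obtained are never smaller than the original ones, and one of them is larger at a double eigenvalue.

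## I. Introduction

Every rigid-body attitude is represented by two opposite unit quaternions, so attitude control leads to the problem of stabilizing an antipodal pair on a sphere. Continuous time-invariant feedback cannot do this globally [1]. Hybrid feedback with hysteresis can, and it tolerates small measurement noise [2].

Synergistic control [3] is a systematic way to design such feedback. The controller descends one member of a finite family of potential functions, and it switches when another member is lower by a prescribed threshold. The threshold must be smaller than the decrease available at every undesired critical point. The main analytical task is therefore to bound this decrease, the *synergy gap*, from below. The family is called *central* when all of its members vanish exactly on the desired set.

Central families are commonly generated by *angular warping*, a technique of Mayhew and Teel that was used on spheres in [4], [5]. On $\mathrm{SO}(3)$, explicit gaps were found in [6] for a single warping axis and in [7], [8] for several axes. For an antipodal pair on $\mathbb S^n$, Tong and Cheng [9, Thms. 1 and 2] warped a quadratic form along its $2n$ signed eigendirections and bounded the gap for arbitrary multiplicities of the positive eigenvalues. Their proof solves for the critical points and evaluates the warped points by a Rodrigues-type formula in three configurations, one of which involves two noncommuting rotations. Two auxiliary inequalities and a concavity argument then give the bound. We know of no other proof of their result.

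The closest antecedent of our argument is the work of Berkane, Abdessameud, and Tayebi [7, Prop. 1]. Their potential on $\mathrm{SO}(3)$ is isotropic, so it depends only on the scalar part of the quaternion. The idea of comparing scalar parts over opposite pairs of orthonormal warping directions is theirs. It does not apply directly to a general quadratic form, which depends on all coordinates.

This note makes two contributions. First, we observe that every undesired critical point of the family in [9] lies in a subspace on which the quadratic form is isotropic, and that the relevant warpings preserve this subspace. One coordinate then suffices in every dimension and for every multiplicity, and both theorems of [9] follow from the chain rule and elementary linear algebra. Second, the resulting estimate removes one of the two terms that [9] needs at a repeated eigenvalue.

Section II fixes the notation and states the problem. Section III contains the results, which are specialized to quaternions in Section IV and evaluated on an example in Section V. Section VI concludes, and the proofs are in the Appendix.

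## II. Preliminaries and Problem Statement

### A. Notations

For $n\ge1$, let $\mathbb S^n$ be the unit sphere of $\mathbb R^{n+1}$, with tangent space $\mathsf T_x\mathbb S^n=x^\perp$. Fix $r\in\mathbb S^n$ and put
$$
\mathbb Q=\{1,\dots,2n\},\qquad \mathcal A_0=\{r,-r\},\qquad \mathcal B_0=\mathcal A_0\times\mathbb Q .
$$
Differentiable functions on $\mathbb S^n$ are regarded as defined on a neighborhood of $\mathbb S^n$. The gradient $\nabla$ and the Jacobian matrix $\mathrm D$ are taken with respect to $x\in\mathbb R^{n+1}$. For $U:\mathbb S^n\times\mathbb Q\to\mathbb R$, the set $\operatorname{Crit}U$ consists of the pairs $(x,q)$ with $\nabla U(x,q)\perp\mathsf T_x\mathbb S^n$. The points of $\operatorname{Crit}U\setminus\mathcal B_0$ are called *undesired*.

### B. Problem Formulation

**Definition 1** ([3], [9]). Let $U:\mathbb S^n\times\mathbb Q\to\mathbb R_{\ge0}$ be continuously differentiable in $x$ and vanish exactly on $\mathcal B_0$. It is *centrally synergistic* relative to $\mathcal A_0$, with *gap bound* $\bar\delta:\mathbb Q\to(0,\infty)$, if
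$$
\mu_U(x,q):=U(x,q)-\min_{p\in\mathbb Q}U(x,p)\ \ge\ \bar\delta(q)\qquad\forall (x,q)\in\operatorname{Crit}U\setminus\mathcal B_0. \tag{1}
$$
Any $\delta$ with $0<\delta(q)<\bar\delta(q)$ for all $q$ can then serve as the switching threshold.

The family of [9] is built from the basic potential function $P(x)=x^\top Mx$.

**Assumption 1.** The symmetric matrix $M$ has an orthonormal eigenbasis $(r,v_1,\dots,v_n)$ with $Mr=0$, $Mv_i=\lambda_iv_i$, and $0<\lambda_1\le\dots\le\lambda_n$.

For $1\le i\le n$, set $u_i=v_i$, $u_{i+n}=-v_i$, and $\lambda_{i+n}=\lambda_i$. Given a warping angle $\theta:\mathbb S^n\to\mathbb R$, define for $q\in\mathbb Q$
$$
S_q=u_qr^\top-ru_q^\top,\qquad \mathcal T(x,q)=e^{\theta(x)S_q}x,\qquad U=P\circ\mathcal T. \tag{2}
$$

**Assumption 2.** The function $\theta$ is continuously differentiable, and:

- (a) $0\le\theta<\pi/4$ on $\mathbb S^n$, with $\theta(x)=0$ exactly for $x\in\mathcal A_0$;
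- (b) $\det\mathrm D\mathcal T(x,q)\neq0$ on $\mathbb S^n\times\mathbb Q$;
- (c) $\mathcal T^{-1}(\mathcal A_0)=\mathcal B_0$.

**Problem 1.** Under Assumptions 1 and 2, show that the family (2) is centrally synergistic, and express a gap bound through a positive lower bound on $\theta$ at the undesired critical points.

## III. Main Results

We first derive the switching identity and a pointwise bound on the gap. The two theorems then follow by inserting lower bounds on the warping angle.

### A. Reduction to One Coordinate

Let $\sigma_+=\{\lambda_1,\dots,\lambda_n\}$. For $\lambda\in\sigma_+$, define
$$
E_\lambda=\ker(M-\lambda I),\qquad \gamma_M(\lambda)=\dim E_\lambda,\qquad W_\lambda=\mathbb Rr\oplus E_\lambda,\qquad \mathbb Q_\lambda=\{p\in\mathbb Q:\lambda_p=\lambda\}.
$$

We need two elementary formulas. The matrix $e^{\phi S_p}$ rotates the plane of $r$ and $u_p$, taking $r$ to $r\cos\phi+u_p\sin\phi$, and fixes the orthogonal complement of that plane. Hence
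$$
r^\top e^{\phi S_p}y=(r^\top y)\cos\phi-(u_p^\top y)\sin\phi\qquad\forall y\in\mathbb R^{n+1}. \tag{3}
$$
Since $M$ annihilates $r$ and acts as $\lambda I$ on $E_\lambda$,
$$
P(y)=\lambda\bigl(1-(r^\top y)^2\bigr)\qquad\forall y\in W_\lambda\cap\mathbb S^n. \tag{4}
$$

Let $d_q(\lambda)$ be the number of vectors $v_i\in E_\lambda$ that are orthogonal to $u_q$. Thus $d_q(\lambda_q)=\gamma_M(\lambda_q)-1$, and $d_q(\lambda)=\gamma_M(\lambda)$ for $\lambda\ne\lambda_q$. Put
$$
g_q(\lambda,\phi)=\begin{cases}\lambda\sin^2(\phi)/d_q(\lambda), & d_q(\lambda)\ge1,\\[2pt] \lambda\sin^2(2\phi), & d_q(\lambda)=0.\end{cases} \tag{5}
$$
This function is positive and increasing in $\phi\in(0,\pi/4)$. The following lemma carries the whole argument and is proved in Appendix A.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $(x,q)\in\operatorname{Crit}U\setminus\mathcal B_0$. Write $\lambda=U(x,q)$, $\phi=\theta(x)$, and $v=\mathcal T(x,q)$.*

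1. *We have $\lambda\in\sigma_+$, $v\in E_\lambda$, and $x\in W_\lambda$. If $\lambda\neq\lambda_q$, then $x=v$.*
2. *For every $p\in\mathbb Q_\lambda$,*
$$
U(x,q)-U(x,p)=\lambda\sin^2(\phi)\,\bigl((u_q-u_p)^\top x\bigr)^2. \tag{6}
$$
3. *The synergy gap satisfies*
$$
\mu_U(x,q)\ge g_q(\lambda,\phi). \tag{7}
$$

**Remark 1.** The configurations computed separately in [9] are $\lambda_q\ne\lambda$; $u_p=-u_q$; and $\lambda_q=\lambda$ with $u_p\perp u_q$. Identity (6) covers all three. Its proof uses only the $r$-coordinate of the warped points, so no product of rotations is evaluated.

**Remark 2.** The bound (7) is attained whenever $d=d_q(\lambda)\ge1$. Let $x$ be $d^{-1/2}$ times the sum of the $d$ vectors $v_i\in E_\lambda$ orthogonal to $u_q$. For $p=q$ and for every $p\notin\mathbb Q_\lambda$, we have $S_px=0$, so $\mathcal T(x,p)=x$ and $U(x,p)=\lambda$. Since $x$ is an eigenvector of $M$, the chain rule shows that $(x,q)$ is critical. Then (6) gives $\mu_U(x,q)=\lambda\sin^2(\theta(x))/d$.

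### B. Central Synergy of the Family on $\mathbb S^n$

The first theorem solves Problem 1. Its proof is in Appendix B.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\underline\vartheta>0$ satisfy $\theta(x)\ge\underline\vartheta$ for all $(x,q)\in\operatorname{Crit}U\setminus\mathcal B_0$. Then $U$ is centrally synergistic relative to $\mathcal A_0$, with gap bound*
$$
\bar\delta(q)=\min_{\lambda\in\sigma_+}g_q(\lambda,\underline\vartheta). \tag{8}
$$

**Remark 3.** Theorem 1 contains [9, Thm. 1]. That theorem has the same hypotheses and gives the bound $\min\{\Delta_1(q),\Delta_2(q)\}$, where
$$
\Delta_1(q)=\min_{\lambda\in\sigma_+\setminus\{\lambda_q\}}\frac{\lambda\sin^2\underline\vartheta}{\gamma_M(\lambda)},\qquad
\Delta_2(q)=\begin{cases}\lambda_q\sin^2(2\underline\vartheta), & \gamma_M(\lambda_q)=1,\\[4pt] \lambda_q\min\Bigl\{\dfrac{\sin^2\underline\vartheta}{\gamma_M(\lambda_q)-1},\dfrac{\sin^2(2\underline\vartheta)}{4}\Bigr\}, & \gamma_M(\lambda_q)>1,\end{cases}
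$$
and an empty minimum is $+\infty$. The terms of (8) with $\lambda\ne\lambda_q$ are those of $\Delta_1(q)$. The term with $\lambda=\lambda_q$ is $\Delta_2(q)$ with the entry $\sin^2(2\underline\vartheta)/4$ deleted. It exceeds $\Delta_2(q)$ by the factor $1/\cos^2\underline\vartheta$ when $\gamma_M(\lambda_q)=2$, and equals $\Delta_2(q)$ otherwise.

When the warping angle is proportional to $P$, the hypotheses can be verified and the bound depends only on the gain and the eigenvalues of $M$. The proof is in Appendix C.

**Theorem 2.** *Let Assumption 1 hold, and let $\theta=k\lambda_n^{-1}P$ with $0<k<\pi/4$. Define*
$$
\Theta(q)=\frac{2k\lambda_q}{\lambda_n+\sqrt{\lambda_n^2+4k^2\lambda_q^2}},\qquad
\vartheta_q(\lambda)=\begin{cases}k\lambda/\lambda_n, & \lambda\ne\lambda_q,\\ \Theta(q), & \lambda=\lambda_q.\end{cases}
$$

1. *Assumption 2 holds.*
2. *The family $U$ is centrally synergistic relative to $\mathcal A_0$, with gap bound*
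$$
\bar\delta(q)=\min_{\lambda\in\sigma_+}g_q\bigl(\lambda,\vartheta_q(\lambda)\bigr). \tag{9}
$$

**Remark 4.** The bound of [9, Thm. 2] is the one displayed in Remark 3, with $\underline\vartheta$ replaced by $k\lambda/\lambda_n$ in $\Delta_1$ and by $\Theta(q)$ in $\Delta_2$. The same comparison shows that Theorem 2 contains it.

## IV. Application to Attitude Tracking

Write a unit quaternion as $Q=[\eta,\epsilon^\top]^\top\in\mathbb S^3$, and let $\mathbf i=[1,0,0,0]^\top$. Taking $n=3$ and $r=\mathbf i$ in Theorem 2 gives the following.

**Corollary 1.** *Let $A\in\mathbb R^{3\times3}$ be symmetric and positive definite, with largest eigenvalue $\lambda_3$. Let $M=\operatorname{diag}(0,A)$ and $\theta(Q)=k\lambda_3^{-1}\epsilon^\top A\epsilon$ with $0<k<\pi/4$. Then the family (2) is centrally synergistic relative to $\{\mathbf i,-\mathbf i\}$, with gap bound (9).*

**Remark 5.** The closed-loop analysis in [9, Props. 2 and 3] uses the family only through Definition 1. The stabilizing and tracking controllers given there may therefore use any positive threshold below (9). We do not repeat that analysis, and none of our proofs depends on it.

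## V. Numerical Example

Take $A=\operatorname{diag}(1,1,2)$ and $k=0.5$, the values simulated in [9]. For $q\in\{1,2,4,5\}$ we have $\Theta(q)=\sqrt5-2$, and (9) gives
$$
\bar\delta(q)=\min\bigl\{\sin^2(\sqrt5-2),\ 2\sin^2(1/2)\bigr\}\approx0.0547,
$$
whereas the formula of [9] gives approximately $0.0517$. For $q\in\{3,6\}$ we have $\Theta(q)=\sqrt2-1$, and both formulas give
$$
\bar\delta(q)=\min\bigl\{\tfrac12\sin^2(1/4),\ 2\sin^2(2\sqrt2-2)\bigr\}\approx0.0306.
$$

## VI. Conclusion

We have reproved the synergy theorems of Tong and Cheng under their original assumptions. On the span of the reference point and one eigenspace, the quadratic potential depends on a single coordinate, and the decrease under switching is the square (6). The gap bound then follows from the normalization $|x|=1$, with a better constant at double eigenvalues.

## Appendix

### A. Proof of Lemma 1

*Item 1.* We begin with the usual chain-rule step for warped potentials (cf. [6, Lemma 1], [9, Lemma 4]). The map $\mathcal T(\cdot,q)$ sends $\mathbb S^n$ into itself and its Jacobian is invertible, so the Jacobian maps $\mathsf T_x\mathbb S^n$ onto $\mathsf T_v\mathbb S^n$. Since $(x,q)$ is critical, $\nabla P(v)=2Mv$ is orthogonal to $\mathsf T_v\mathbb S^n$. Thus $v$ is an eigenvector of $M$, with eigenvalue $P(v)=\lambda$. Assumption 2(c) gives $v\notin\mathcal A_0$, so $\lambda\in\sigma_+$ and $r^\top v=0$.

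For $p\in\mathbb Q_\lambda$, the range of $S_p$ lies in $W_\lambda$, so the rotations $e^{\pm\phi S_p}$ preserve $W_\lambda$. Hence $x=e^{-\phi S_q}v\in W_\lambda$ if $q\in\mathbb Q_\lambda$. Otherwise $S_qv=0$, and $x=v\in W_\lambda$.

*Item 2.* Let $p\in\mathbb Q_\lambda$. Then $\mathcal T(x,p)\in W_\lambda$, so (4) gives
$$
U(x,q)-U(x,p)=\lambda\bigl(r^\top\mathcal T(x,p)\bigr)^2.
$$
By (3), the equation $r^\top v=0$ reads
$$
(r^\top x)\cos\phi=(u_q^\top x)\sin\phi. \tag{10}
$$
Substituting (10) into (3) gives $r^\top\mathcal T(x,p)=\sin(\phi)\,(u_q-u_p)^\top x$, which proves (6).

*Item 3.* Put
$$
a=|u_q^\top x|,\qquad b=\max_{p\in\mathbb Q_\lambda}|u_p^\top x|,\qquad d=d_q(\lambda).
$$
We have $a\le b$, because either $q\in\mathbb Q_\lambda$ or $u_q\perp W_\lambda$. The vectors $u_p$ with $p\in\mathbb Q_\lambda$ come in opposite pairs, so (6) yields
$$
\mu_U(x,q)\ge\lambda(a+b)^2\sin^2\phi. \tag{11}
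$$
Expand the unit vector $x\in W_\lambda$ along $r$, $u_q$, and the $d$ vectors $v_i\in E_\lambda$ orthogonal to $u_q$. These vectors are orthonormal and their span contains $W_\lambda$. By (10), $|r^\top x|=a\tan\phi$, and therefore
$$
1\le\frac{a^2}{\cos^2\phi}+db^2 .
$$
If $d=0$, this gives $a+b\ge2a\ge2\cos\phi$. If $d\ge1$, then $\cos^2\phi>1/2$ and $a\le b$ give
$$
1\le2ab+db^2\le d(a+b)^2 .
$$
In either case, (11) implies (7). ∎

### B. Proof of Theorem 1

By Assumptions 1 and 2(c), the continuously differentiable function $U$ is nonnegative and vanishes exactly on $\mathcal B_0$. At an undesired critical point we have $\underline\vartheta\le\theta(x)<\pi/4$, so (7) and the monotonicity of $g_q$ give $\mu_U(x,q)\ge\bar\delta(q)$. Any maximizer of $U$ is such a point. Hence $0<\underline\vartheta<\pi/4$, and $\bar\delta(q)>0$. ∎

### C. Proof of Theorem 2

The verifications below follow the same lines as those in [9]. Fix $q$ and put $\kappa=k\lambda_q/\lambda_n\in(0,1)$.

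*Item 1.* Condition (a) holds because $0\le P\le\lambda_n$ on $\mathbb S^n$ and $P$ vanishes there exactly on $\mathcal A_0$.

For (b), differentiating (2) gives $\mathrm D\mathcal T(x,q)=e^{\theta(x)S_q}\bigl(I+S_qx\,\nabla\theta(x)^\top\bigr)$. Since $\nabla\theta(x)=2k\lambda_n^{-1}Mx$ and $MS_q=\lambda_qu_qr^\top$,
$$
\det\mathrm D\mathcal T(x,q)=1+\nabla\theta(x)^\top S_qx=1+2\kappa(u_q^\top x)(r^\top x)\ge1-\kappa>0 .
$$

For (c), suppose that $\mathcal T(x,q)=\pm r$, and let $\phi=\theta(x)$. Then $x=\pm(r\cos\phi-u_q\sin\phi)$, so $\phi=\kappa\sin^2\phi\le\kappa\phi$. This forces $\phi=0$ and $x=\pm r$. Conversely, $\mathcal T(\pm r,q)=\pm r$ because $\theta(\pm r)=0$.

*Item 2.* By item 1, $U$ vanishes exactly on $\mathcal B_0$ and Lemma 1 applies. Every $\vartheta_q(\lambda)$ lies in $(0,\pi/4)$. In the notation of the lemma, it therefore suffices by (7) to show that $\phi\ge\vartheta_q(\lambda)$.

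If $\lambda\ne\lambda_q$, then $x=v$ and $\phi=k\lambda/\lambda_n$. If $\lambda=\lambda_q$, then (3) applied to $x=e^{-\phi S_q}v$ gives $|r^\top x|=|u_q^\top v|\sin\phi\le\phi$. By (4),
$$
\phi=\kappa\bigl(1-(r^\top x)^2\bigr)\ge\kappa(1-\phi^2).
$$
Thus $\phi$ is at least the positive root of $\kappa t^2+t-\kappa$, which is $2\kappa/\bigl(1+\sqrt{1+4\kappa^2}\bigr)=\Theta(q)$. ∎

## References

[1] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, no. 1, pp. 63–70, 2000.

[2] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Transactions on Automatic Control*, vol. 56, no. 11, pp. 2555–2566, 2011.

[3] C. G. Mayhew and A. R. Teel, "Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3)," *IEEE Transactions on Automatic Control*, vol. 58, no. 11, pp. 2730–2742, 2013.

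[4] C. G. Mayhew and A. R. Teel, "Hybrid control of spherical orientation," in *Proc. 49th IEEE Conference on Decision and Control*, 2010, pp. 4198–4203.

[5] P. Casau, C. G. Mayhew, R. G. Sanfelice, and C. Silvestre, "Global exponential stabilization on the n-dimensional sphere," in *Proc. American Control Conference*, 2015, pp. 3218–3223.

[6] S. Berkane and A. Tayebi, "Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization," *IEEE Transactions on Automatic Control*, vol. 62, no. 1, pp. 495–501, 2017. Numbering as in arXiv:1502.07386.

[7] S. Berkane, A. Abdessameud, and A. Tayebi, "Hybrid global exponential stabilization on SO(3)," *Automatica*, vol. 81, pp. 279–285, 2017. Numbering as in arXiv:1510.03878.

[8] X. Tong and S. S. Cheng, "Synergistic potential functions from single modified trace function on SO(3)," arXiv:2303.15733, 2023.

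[9] X. Tong and S. S. Cheng, "Global stabilization of antipodal points on $n$-sphere with application to attitude tracking," *IEEE Transactions on Automatic Control*, vol. 69, pp. 1186–1193, 2024, doi: 10.1109/TAC.2023.3281341.
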